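# How Many Publishers Can a Vector of Counts Deduplicate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Vector of Counts (VoC) is a differentially private summary of an advertising audience. A publisher hashes its users into $m$ buckets and releases the bucket counts with Laplace noise. Peng et al. (2020) showed how to estimate the union reach of two publishers from their VoCs. With more publishers, their estimators have either a rapidly growing variance or a possible bias. This paper asks how many publishers the vectors can support when any estimator is allowed.

We answer this for a fixed privacy parameter, a fully random hash, and worst-case audiences of at most $n$ users from an unlimited ID space, as $n\to\infty$. For every length, we determine when the reach of $k$ publishers can be estimated with expected error $o(n)$. If $m=n^{1-o(1)}$ stays a constant factor below $n/\ln n$, the condition is $k=o\big((\ln n/\ln(n/m))^2\big)$. At $m=n/\ln n$ it jumps to $k=o(\ln^3 n)$. We also find exact limits of the minimax error, both around this jump and for fixed $k$ at non-critical polynomial lengths. The optimal estimators use only the sum of the $k$ vectors.

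## 1 Introduction

An advertiser who runs a campaign on several publishers wants to know how many distinct users saw it. The publishers cannot pool their logs. In the solution of Peng et al. (2020), each one releases a noised Vector of Counts (VoC), and the advertiser works from these vectors.

For two publishers, a centered dot product estimates the overlap. For more, Peng et al. offer two methods. Inclusion–exclusion has $2^k-1$ terms, and they find its variance unacceptable beyond five publishers. Sequential VoC is stable, but is biased when user activity is correlated across publishers. It is not clear from this whether better estimators are waiting to be found, or whether the vectors lack the necessary information.

This paper settles the question asymptotically. The answer is governed by the load $\lambda=n/m$, the number of users per bucket. Roughly speaking, heavily loaded vectors reveal intersections of up to about $\ln n/\ln\lambda$ publishers, and they can deduplicate about the square of that number. When the load falls to $\ln n$, the supported number of publishers jumps from order $(\ln n/\ln\ln n)^2$ to order $\ln^3n$. For lengths below the jump the obstacle is hash collisions, and removing the privacy noise would not help. For lengths above it the obstacle is the noise.

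Several lines of earlier work are related. Desfontaines et al. (2019) showed a conflict between privacy and accuracy when many cardinality sketches are merged. Hehir et al. (2023) merge randomized-response sketches, with a signal that decays exponentially in $k$. Ghazi et al. (2022) avoid such losses through secure computation. Linial and Nisan (1990) and Kahn et al. (1996) studied how well *exact* low-order intersection sizes determine a union. The relation between order $d$ and $d^2$ sets is theirs, and we use their polynomial method. In noisy population recovery, each user's bit vector is observed *separately* with noise. Polyanskiy et al. (2017) and De et al. (2017) showed that constant accuracy then takes $\exp(\Theta(k^{1/3}))$ users. The exponent in our $\ln^3n$, and the use of analytic continuation to reach it, come from that work.

Recovering summands from random sums is known as decompounding (Buchmann and Grübel 2003). In one dimension, Duval (2014) showed that coarse sampling can make it impossible, and Duval and Kappus (2018) gave guarantees with logarithmically many summands. None of these papers determines the limits of VoC. The main new difficulty is the lower bound for lengths just short of the jump. There each bucket reports far more counts than it has users, and we must still show that its contents are hidden.

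Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the estimators and Section 5 the lower bounds. Section 6 describes a consequence for the design of VoC, and Section 7 concludes. The appendices contain the proofs.

## 2 Problem description: minimax reach estimation from VoCs

### 2.1 Raw data and released vectors

Publisher $j$ holds a set $S_j$ of users, for $j=1,\dots,k$ with $k\ge2$. The union reach is $R=|S_1\cup\dots\cup S_k|$, and a bound $R\le n$ is known. We add unreached users so that there are exactly $n$. The *pattern* $x_u\in\{0,1\}^k$ of user $u$ records which publishers reached $u$. We identify it with a subset of $\{1,\dots,k\}$ and write $w_u$ for its size.

**Definition 1 (VoC, Peng et al. 2020).** A shared hash $h$ sends users to $m$ buckets, independently and uniformly. Publisher $j$ releases
$$\mathbf{VoC}_j[i]=\#\{u\in S_j:h(u)=i\}+\gamma_{j,i},\qquad i=1,\dots,m,$$
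where the $\gamma_{j,i}$ are independent Laplace variables of scale $1/\epsilon$. The *raw* VoC omits the noise.

### 2.2 Accuracy criterion

**Definition 2 (Minimax error).**
$$\mathrm{Err}=\mathrm{Err}(n,m,k)=\inf_{\hat R}\ \sup_{S_1,\dots,S_k:\ R\le n}\ \frac{\mathrm E|\hat R-R|}{n},$$
where $\hat R$ ranges over all functions of the released vectors.

The constant estimate $n/2$ gives $\mathrm{Err}\le1/2$. Also, $\mathrm{Err}$ is nondecreasing in $k$, since a publisher may hold the empty set.

Throughout, $\epsilon>0$ is fixed, $n\to\infty$, and $m$ and $k$ may depend on $n$. We write $a\ll b$ for $a=o(b)$, and put
$$\lambda=n/m,\qquad L=\ln n,\qquad \Lambda=\ln\min(n,\ n^2/m).$$
Thus $\Lambda=L$ whenever $m\le n$.

**Remark 1.** With an unlimited ID space, our lower bounds also hold if the estimator sees $h$. Give the users random IDs from a set of size $U$, and let $U\to\infty$ with $n$ fixed. Their bucket indices become independent of $h$ in total variation. We make no claim about a small ID space that the estimator can enumerate.

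## 3 Number of publishers that a given length supports

**Theorem 1 (When deduplication is possible).**

(a) *Suppose $m\le n^{1-c}$ for a constant $c>0$. Then $\mathrm{Err}\to0$ if and only if $m\gg n^{(k-2)/(k-1)}$.*

(b) *Suppose $m=n^{1-o(1)}$ and $\limsup mL/n<1$. Then $\mathrm{Err}\to0$ if and only if $k\ll(L/\ln\lambda)^2$.*

(c) *Suppose $\liminf mL/n\ge1$. Then $\mathrm{Err}\to0$ if and only if $m\ll n^2$ and $k\ll\Lambda^3$.*

*In (a) and (b), the conditions are necessary even for raw VoCs.*

Every sequence of lengths has a subsequence of one of these three types, so the theorem decides every case. At lengths of the same order as the jump, the error has the following exact limits.

**Theorem 2 (Error around the jump).** *Suppose $mL/n\to\rho\in(0,\infty)$. Then*
$$\mathrm{Err}\to\begin{cases}0&\text{if }k\ll(L/\ln L)^2,\\ \tfrac12(1-\rho)_+&\text{if }(L/\ln L)^2\ll k\ll L^3,\\ \tfrac12&\text{if }k\gg L^3.\end{cases}$$

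In the middle range, the vectors measure any reach up to about $m\ln n$. For larger reaches, guessing the midpoint of $[m\ln n,\,n]$ is minimax optimal. This is also where linear counting (Whang et al. 1990) runs out of empty buckets. So, with this many publishers, the counts in the occupied buckets do not extend the usable range.

For fixed $k$, the error decreases in steps as the vectors get longer. Define
$$A_d(k)=\min_{\deg P\le d}\ \max_{w\in\{0,\dots,k\}}\big|P(w)-\mathbf 1\{w\ge1\}\big|.$$
This is zero exactly when $d\ge k$.

**Theorem 3 (Error for a fixed number of publishers).** *Fix $k\ge2$ and $d\ge2$. If*
$$n^{(d-2)/(d-1)}\ll m\ll n^{(d-1)/d},$$
*then $\mathrm{Err}\to A_d(k)$. The inequality $\liminf\mathrm{Err}\ge A_d(k)$ needs only the upper restriction on $m$.*

**Example 1.** Let $k\ge3$ and $M=\lfloor(k+1)^2/4\rfloor$. Then $A_2(k)=(1-k/M)/2$, because the error of the polynomial $(1-k/M)/2+w(k+1-w)/M$ alternates between its extremes at four points. If $m\ll\sqrt n$, and in particular if $m$ is fixed, the limiting error is therefore at least $1/8$ for three publishers, $2/9$ for five, and $1/3$ for ten.

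Peng et al. suggest checking Sequential VoC against a three-way dot product. The variance in their Proposition 9 already contains a term of order $n^3/m^2$. Theorem 3 shows that no other estimator recovers the missing information when $m\ll\sqrt n$.

## 4 Reach estimation from the sum of the VoCs

Both estimators start from the bucket totals $Y_i=\sum_j\mathbf{VoC}_j[i]$. Put $\delta=\min(1,\epsilon)/8$. For complex $z$ with $|z-1|\le\delta$, use the principal logarithm to define
$$\hat G(z)=\Big(1-\frac{(\log z)^2}{\epsilon^2}\Big)^k\ \frac1m\sum_{i=1}^m z^{Y_i}.\tag{1}$$
The first factor cancels the noise in expectation. Then $-\log\hat G$ estimates the polynomial
$$H(z)=\frac1m\sum_{u=1}^n(1-z^{w_u}).\tag{2}$$
Since $R=mH(0)$, the task is to extrapolate from a neighborhood of $1$ to $0$. Below, $[\zeta^j]$ extracts a Taylor coefficient at $\zeta=0$. These coefficients are computed by power series arithmetic, so neither algorithm enumerates subsets of publishers.

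### 4.1 Short vectors

Let $B_j=\sum_u\binom{w_u}{j}$, the sum of all $j$-way intersection sizes. Then $mH(1+\zeta)=-\sum_{j\ge1}B_j\zeta^j$. One expansion therefore estimates each whole layer of the inclusion–exclusion formula.

> **Algorithm 1: Reach from short VoCs**
>
> **Parameter:** a degree $d$ with $2\le d\le k$.
>
> 1. Find a polynomial $P$ attaining $A_d(k)$, and write $P(w)=\sum_{j=0}^d p_j\binom wj$.
> 2. Compute $\hat B_j=m\,[\zeta^j]\log\hat G(1+\zeta)$ for $1\le j\le d$.
> 3. Return $np_0+\sum_{j=1}^dp_j\hat B_j$, clipped to $[0,n]$.

**Proposition 1.** *If $4\le m\le n$ and $d\ge2$, then*
$$\mathrm{Err}\le A_d(k)+26\,(4k/\delta)^d\sqrt{\lambda^{d-2}/m}.$$
*Moreover, $A_d(k)\le2e^{-2d/\sqrt k}$.*

### 4.2 Long vectors

When the load is at most logarithmic, we expand around a point $a<1$. This gives more weight to buckets with small totals.

> **Algorithm 2: Reach from long VoCs**
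>
> **Parameters:** $\eta\in(0,1/4)$, and $C\ge1$ with $\lambda\le C\Lambda$.
>
> 1. Set $r=\eta/(24C)$, $D=\lfloor\eta\Lambda/(10\ln(1/r))\rfloor$, $a=\eta^{1/D}$, and $\omega(\zeta)=(a+\zeta)/(1+a\zeta)$.
> 2. Compute $\hat c_j=-[\zeta^j]\log\hat G(\omega(\zeta))$ for $0\le j<2D$.
> 3. If $\hat c_0>(1-2\eta)\Lambda$, return the midpoint of $[\min(n,m\Lambda),\,n]$.
> 4. Otherwise return $m\sum_{j<2D}\min(1,\,2-j/D)(-a)^j\hat c_j$, clipped to $[0,n]$.

**Proposition 2.** *If $\Lambda\to\infty$, $\lambda=O(\Lambda)$ and $k\ll\Lambda^3$, then*
$$\mathrm{Err}\le\tfrac12(1-\Lambda/\lambda)_++o(1).$$

## 5 Limits that apply to every estimator

Each lower bound uses two random campaigns whose reaches differ but whose expected low-order intersection sizes agree. This is the usual method of matching moments (see, e.g., Cai and Low 2011). The three bounds differ in what hides the higher-order intersections.

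### 5.1 Heavily loaded buckets

Under a heavy load, it is enough to add a small fraction $\beta$ of users who each visit one publisher.

**Proposition 3.** *Let $d\ge1$, $\beta\in(0,1)$, $s\in(0,1]$, and suppose $2k^2\le\beta\lambda$. Define $\tau\ge0$ by*
$$\tau^2=m\lambda^2\big(2k^2/(\beta\lambda)\big)^{d+1}.$$
*Then, even for raw VoCs,*
$$\mathrm{Err}\ge(1-\beta)\,s\,(1-s\tau)\,A_d(k)-O(n^{-1/3}),$$
*with an absolute implied constant.*

### 5.2 Logarithmically loaded buckets

Proposition 3 does not apply near the jump, where the relevant $k$ is almost $\lambda^2$. There we use correlated activity, in the spirit of Scenario B of Peng et al. Say that a user has *activity* $p$ if each publisher reaches that user independently with probability $p$.

**Definition 3.** For $b\in(0,1]$, let $g(k,d,b)$ be the largest difference in $\mathrm E(1-p)^k$ between two laws of $p$ on $[0,b]$ whose first $d$ moments agree.

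**Proposition 4.** *Fix $\gamma>0$. Suppose $\lambda\ge(1+\gamma)L$ and $k\ll L^2$, and put $d=\lceil10L/\ln L\rceil$. Then, even for raw VoCs,*
$$\mathrm{Err}\ge\frac12\Big(1-\frac{(1+\gamma)L}{\lambda}\Big)\,g(k,d,1)-o(1).$$

The idea is to spend $(1+\gamma)mL$ users as cover, so that every bucket receives at least $N$ of them, with $N$ of order $L$. One more user of activity $p$ can be almost exactly offset by lowering $N$ cover activities by $p/N$ each. This offset stays under control even for complex $p$ of modulus $N^{1/4}$. Consequently the law of the whole $k$-dimensional bucket is very close to a polynomial of degree $d$ in $p$, and it reveals only $d$ moments of the activity.

### 5.3 Lightly loaded buckets

For long vectors, the Laplace noise does the hiding.

**Proposition 5.** *If $n^2/m$ is bounded, then $\liminf\mathrm{Err}>0$. The same holds if $\Lambda\to\infty$, $\lambda=O(\Lambda)$ and $k/\Lambda^3\to\kappa\in(0,\infty]$. In the latter setting, $\kappa=\infty$ implies $\mathrm{Err}\to1/2$.*

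## 6 Subsampled VoC

Publishers can lower the load without lengthening their vectors. Let a second shared, fully random hash retain each ID with probability $m/n$, and build the VoCs from the retained IDs. Each release is still $\epsilon$-differentially private.

**Proposition 6.** *Suppose $m\to\infty$, $m\le n$ and $k\ll\ln^3m$. Then subsampled VoCs admit an estimator with worst-case expected error $o(n)$.*

For example, take $m=\lceil n^{1/3}\rceil$. Counting every user does not allow three publishers to be deduplicated. Discarding most users allows any number $k\ll\ln^3n$.

## 7 Concluding remarks

We have determined which combinations of VoC length and number of publishers allow reach to be estimated with error $o(n)$. The worst-case difficulties reported by Peng et al. cannot be removed at short lengths by changing the estimator. With longer or subsampled vectors, a growing number of publishers can be handled without assuming independence between them.

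These results are asymptotic, and the constants are not tuned for deployment. They do not rule out good performance of Sequential VoC on campaigns that fit its model. We have not determined the exact error on the boundaries between the ranges in Theorems 2 and 3. Nor have we treated vanishing $\epsilon$ or frequency histograms.

## Appendix A: Auxiliary results

### Accuracy of the empirical generating function

Let $m\ge4$ and write $t_u=1-z^{w_u}$. Call $z$ *admissible* if $|z-1|\le\delta$ and $|t_u|\le2$ for all $u$. For such $z$, put
$$G(z)=\prod_u(1-t_u/m),\qquad Q(z)=\frac1m\sum_u|t_u|^2.$$
Let $\log G$ be the sum of the principal logarithms of the factors. Since $|\log(1-x)+x|\le|x|^2$ for $|x|\le1/2$,
$$|\log G+H|\le Q/m.\tag{3}$$

**Lemma 1.** *For admissible $z$, we have $\mathrm E\hat G(z)=G(z)$ and*
$$\mathrm E\Big|\frac{\hat G(z)}{G(z)}-1\Big|^2\le\frac1m\exp\Big(\frac{Q(z)}{(1-2/m)^2}+\frac{32k|z-1|^2}{\epsilon^2}\Big).\tag{4}$$

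*Proof.* Write $Y_i=W_i+\Gamma_i$, the raw total plus the noise. Let $s=\log z$, so $|s|\le2|z-1|\le\epsilon/4$. The variables $Z_i=(1-s^2/\epsilon^2)^kz^{\Gamma_i}$ are independent of each other and of the hash. By the Laplace moment generating function, they have mean one and
$$\mathrm E|Z_i|^2=\frac{|1-s^2/\epsilon^2|^{2k}}{(1-4(\mathrm{Re}\,s)^2/\epsilon^2)^k}\le e^{8k|s|^2/\epsilon^2}.$$
Now $\hat G=\frac1m\sum_iZ_iz^{W_i}$ and $\mathrm Ez^{W_i}=G$. For $i\ne i'$,
$$\mathrm E\,z^{W_i}\bar z^{W_{i'}}=\prod_u(1-2\,\mathrm{Re}\,t_u/m)\le|G|^2,$$
because each factor lies in $[0,|1-t_u/m|^2]$. The summands therefore have nonpositive covariances. Finally,
$$\mathrm E|z^{W_i}|^2=\prod_u\Big(1-\frac{2\,\mathrm{Re}\,t_u}m+\frac{|t_u|^2}m\Big)\le|G|^2\prod_u\Big(1+\frac{|t_u|^2}{m(1-2/m)^2}\Big).$$
These bounds give (4). □

**Lemma 2.** *Let $\omega$ be analytic near the disc $|\zeta|\le2r$, with admissible values on that disc and with $\omega(0)$ real. Let $\bar Q$ and $v^2$ be the maxima, over those values, of $Q$ and of the right side of (4). Put*
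$$c_j=[\zeta^j]H(\omega(\zeta)),\qquad\hat c_j=-[\zeta^j]\log\hat G(\omega(\zeta)).$$
*There is a random variable $X\ge0$ with $\mathrm EX\le2v$ such that, whenever $X\le1/2$,*
$$|\hat c_j-c_j|\le(2X+\bar Q/m)\,r^{-j}\qquad\text{for all }j\ge0.$$

*Proof.* Let $f=(\hat G/G)\circ\omega-1$ and $X=\max_{|\zeta|\le r}|f|$. By Cauchy's formula, $X$ is at most twice the average of $|f|$ on $|\zeta|=2r$. Hence $\mathrm EX\le2v$. If $X\le1/2$, then $\log(1+f)$ is analytic and bounded by $2X$ on $|\zeta|\le r$. Combine this with (3) and apply Cauchy's coefficient bound. □

### Comparing two random campaigns

We write TV for total variation distance. Consider two random campaigns. In each, suppose that $\mathrm ER\le n$, $\mathrm{Var}\,R\le n$ and $\Pr(R>n)\le n^{-1/3}$. If the laws of their vectors are at distance $t$, then
$$\mathrm{Err}\ge\frac{|\mathrm E_0R-\mathrm E_1R|}{2n}(1-t)-2n^{-1/3}.\tag{5}$$
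To see this, clip an estimator to $[0,n]$ and let $e$ be its worst-case normalized error. For $a=0,1$,
$$\mathrm E_a|\hat R-\mathrm E_aR|\le ne+\sqrt n+n^{2/3}.$$
The two left sides sum to at least $|\mathrm E_0R-\mathrm E_1R|(1-t)$, by the triangle inequality on the common part of the two laws.

The hypotheses hold for $n$ users with independent patterns. By Chebyshev's inequality, they also hold for a Poisson number of users with i.i.d. patterns and mean $n'=n-n^{2/3}$. In the Poisson case the buckets are independent.

**Lemma 3.** *Let $q$ be a law on $\mathbb R$ whose translate by $+1$ has density $\ell$ with respect to $q$, and let $\chi=\mathrm{Var}_q\,\ell<\infty$. For $a=0,1$, let $P_a$ be the law of $\xi\sim q^{\otimes k}$ plus an independent sum of $\mathrm{Poisson}(\lambda')$ i.i.d. patterns with law $\mu_a$. Put $\Delta_J=\mu_1(x\supseteq J)-\mu_0(x\supseteq J)$. Then*
$$\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})\le\frac{\lambda'}2\Big(m\sum_{J\subseteq\{1,\dots,k\}}\Delta_J^2\,\chi^{|J|}\Big)^{1/2}.$$

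*Proof.* Put $\sigma=\mu_1-\mu_0$. The density of $\sigma*q^{\otimes k}$ with respect to $q^{\otimes k}$ is
$$f(y)=\sum_x\sigma(x)\prod_{j\in x}\ell(y_j)=\sum_J\Delta_J\prod_{j\in J}(\ell(y_j)-1).$$
The products on the right are orthogonal and $\Delta_\varnothing=0$. So $\mathrm Ef(\xi)=0$ and $\mathrm Ef(\xi)^2=\sum_J\Delta_J^2\chi^{|J|}$.

Let $C_t$ be the compound Poisson law with pattern law $\mu_0+t\sigma$, and let $P_t=C_t*q^{\otimes k}$. Differentiating the convolution exponential gives $\frac d{dt}C_t=\lambda'\sigma*C_t$. For any event $F$ determined by the $m$ observations, it follows that
$$\frac d{dt}P_t^{\otimes m}(F)=\lambda'\,\mathrm E_t\Big[\mathbf 1_F\sum_{i=1}^mf(\xi_i)\Big].$$
The sum has mean zero, so the right side is at most $\frac{\lambda'}2(m\,\mathrm Ef^2)^{1/2}$ in absolute value. Integrate over $t\in[0,1]$. □

If $q$ is Poisson with mean $\theta$, then $\ell(y)=y/\theta$ and $\chi=1/\theta$. If $q$ is the Laplace noise law, then $\ell\le e^\epsilon$ and $\chi\le e^\epsilon$.

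### Matching moments

We use the standard duality for uniform approximation. Let $f$ be continuous on a compact subset of $\mathbb R$. Among pairs of laws on that set with equal first $d$ moments, the largest difference in $\mathrm Ef$ is attained. It equals twice the uniform distance from $f$ to the polynomials of degree at most $d$.

**Lemma 4.** *Always $g(k,d,b)\le2A_d(k)$. Suppose $d\to\infty$ and $kb/d^2\to\theta\in(0,\infty]$. Then $\liminf g(k,d,b)>0$, and $g(k,d,b)\to1$ if $\theta=\infty$.*

*Proof.* If $P$ attains $A_d(k)$, then $\mathrm EP(\mathrm{Bin}(k,p))$ is a polynomial in $p$ of degree at most $d$. It is within $A_d(k)$ of $1-(1-p)^k$, which proves the first claim.

Suppose $\theta<\infty$. Let $F(y)=\sum_{|j|<d}(1-|j|/d)e^{ijy}\ge0$ be the Fejér kernel. Draw $y\in[-\pi,\pi]$ from one of the two densities $F(y)(1\pm\cos2dy)/(2\pi)$, and set $p=b\sin^2(y/2)$. Since
$$2F(y)\cos2dy=\sum_j\phi(j/d)\,e^{ijy},\qquad\phi(x)=\big(1-\big||x|-2\big|\big)_+,$$
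has no frequencies with $|j|\le d$, both densities integrate to one and the first $d$ moments of $p$ agree.

The function $(1-b\sin^2(y/2))^k$ is the characteristic function of a sum $T$ of $k$ independent steps, each equal to $1,-1,0$ with probabilities $b/4,\,b/4,\,1-b/2$. The difference in $\mathrm E(1-p)^k$ is therefore $\mathrm E\phi(T/d)$. By characteristic functions, $T/d$ converges in law to $N(0,\theta/2)$. So this difference has a positive limit.

Suppose $\theta=\infty$. Let $P$ be a best approximation to $(1-p)^k$ on $[0,b]$. Then $|P-1/2|\le1$ there, and Markov's polynomial inequality gives $|P'|\le2d^2/b$. Comparing the points $0$ and $t/k$, for fixed $t$, yields
$$g\ge1-e^{-t}-2td^2/(kb).$$
Take the limit, and then let $t\to\infty$. □

### Hiding one user among logarithmically many

For complex $q$, let $\mathrm{Ber}(q)$ be the complex measure with mass $1-q$ at $0$ and mass $q$ at $1$. Write $\|\cdot\|$ for the $\ell^1$ norm, which is multiplicative under tensor products. The next lemma is a complex-parameter form of the Krawtchouk expansion bound of Roos (2000). Han and Niles-Weed (2024) prove sharper inequalities for the symmetric polynomials involved.

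**Lemma 5.** *Let $q_1,\dots,q_M\in\mathbb C$ have a real average $\bar q\in[1/4,3/4]$. Suppose $V=\sum_u|q_u-\bar q|^2\le M/30$. Then*
$$\|\mathrm{Ber}(q_1)*\dots*\mathrm{Ber}(q_M)\|\le\exp(225V^2/M^2).$$

*Proof.* Assume $V>0$, since otherwise the norm is one. Let $b_1,\dots,b_M$ be i.i.d. $\mathrm{Ber}(\bar q)$. Put
$$s^2=\bar q(1-\bar q)\ge3/16,\qquad\psi_u=(b_u-\bar q)/s,\qquad y_u=(q_u-\bar q)/s.$$
The product of the $\mathrm{Ber}(q_u)$ has density $\prod_u(1+y_u\psi_u)$ with respect to the law of $(b_u)$. Conditioning on $\sum_ub_u$ averages this density over permutations. Hence the convolution has density
$$\sum_{j=0}^M\frac{e_j(y)\,e_j(\psi)}{\binom Mj}$$
with respect to $\mathrm{Bin}(M,\bar q)$, where $e_j$ is the elementary symmetric polynomial. The $e_j(\psi)$ are orthogonal with second moments $\binom Mj$. By Cauchy–Schwarz, the squared $\ell^1$ norm is at most $\sum_j|e_j(y)|^2/\binom Mj$.

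Since $\sum_uy_u=0$, we have $e_1(y)=0$ and, for complex $t$,
$$\Big|\prod_u(1+ty_u)\Big|^2\le\exp(|t|^2V/s^2).$$
Cauchy's bound on the circle $|t|^2=js^2/V$ gives $|e_j(y)|^2\le(15V/j)^j$. Also $\binom Mj\ge(M/j)^j$. With $x=15V/M\le1/2$, the squared norm is at most $1+\sum_{j\ge2}x^j\le e^{2x^2}$. □

Let $\nu$ be the pattern law of a user whose activity is $1/2+\xi$ clipped to $[0,1]$, where $\xi$ is normal with mean zero and variance $1/(400L)$.

**Lemma 6.** *Fix $\alpha\in(0,1]$. Let $N=\lfloor\alpha L\rfloor$, $k\ll L^2$ and $d=\lceil10L/\ln L\rceil$. Let $\mu_0,\mu_1$ be the pattern laws given by two activity laws on $[0,1]$ with equal first $d$ moments. Then, for large $n$,*
$$\|(\mu_1-\mu_0)*\nu^{*N}\|\le n^{-2}.$$

*Proof.* Let $\varphi(\xi)\propto\exp(-200L\sum_u\xi_u^2)$ be the joint density of $N$ copies of $\xi$, extended to an entire function on $\mathbb C^N$. For complex $p$ and real $\xi$, put
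$$K(p,\xi)=\mathrm{Ber}(p)*\mathrm{Ber}\big(\tfrac12+\xi_1-\tfrac pN\big)*\dots*\mathrm{Ber}\big(\tfrac12+\xi_N-\tfrac pN\big).$$
With $\mathbf 1$ the all-ones vector and $|\xi|$ the Euclidean norm, define
$$\Psi(p)=\int_{|\xi|\le1/4}\varphi\big(\xi-\tfrac pN\mathbf 1\big)\,K(p,\xi)^{\otimes k}\,d\xi.$$
This is an entire function of $p$, with values in the complex measures on $\{0,\dots,N+1\}^k$.

*Real $p$.* Let $p\in[0,1]$ and substitute $\xi'=\xi-\frac pN\mathbf 1$. The shift has length at most $N^{-1/2}$. For large $n$, the new domain contains the ball $|\xi'|\le1/5$ and lies in $[-1/2,1/2]^N$, where no clipping occurs. So $\Psi(p)$ is the mixture $\mathrm{Ber}(p)^{\otimes k}*\nu^{*N}$ with mixing weight at most $\Pr(|\xi|>1/5)$ removed. Since $\mathrm Ee^{100L|\xi|^2}=2^{N/2}$,
$$\big\|\Psi(p)-\mathrm{Ber}(p)^{\otimes k}*\nu^{*N}\big\|\le2^{N/2}e^{-4L}\le n^{-3}.\tag{6}$$

*Complex $p$.* Let $|p|=N^{1/4}$ and $|\xi|\le1/4$. The $N+1$ parameters of $K(p,\xi)$ sum to the real number $N/2+\sum_u\xi_u$, so their average tends uniformly to $1/2$. Measuring deviations from $1/2$ can only increase their sum of squares. Hence, for large $n$,
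$$V\le(N^{1/4}+\tfrac12)^2+(\tfrac14+N^{-1/4})^2\le2\sqrt N.$$
Lemma 5 gives $\|K(p,\xi)\|\le e^{900/N}$. In addition,
$$\big|\varphi(\xi-\tfrac pN\mathbf 1)\big|=\varphi\big(\xi-\tfrac{\mathrm{Re}\,p}N\mathbf 1\big)\exp\big(200L(\mathrm{Im}\,p)^2/N\big).$$
Because $k\ll L^2$, we obtain
$$\|\Psi(p)\|\le\exp\big(200L/\sqrt N+900k/N\big)=n^{o(1)}.$$

*Polynomial approximation.* Let $\Psi_d$ be the Taylor polynomial of $\Psi$ of degree $d$ at zero. Cauchy's bound gives, uniformly for $p\in[0,1]$,
$$\|\Psi(p)-\Psi_d(p)\|\le n^{o(1)}\sum_{j>d}N^{-j/4}=n^{-5/2+o(1)}.\tag{7}$$
The two activity laws give the same integral of $\Psi_d$. The lemma now follows from (6) and (7). □

## Appendix B: Proofs

**Proof of Proposition 1.** We may assume $d\le k$, since the claimed bound increases with $d$ beyond $k$. Use Algorithm 1. The quantity
$$np_0+\sum_{j=1}^dp_jB_j=\sum_uP(w_u)$$
is within $nA_d(k)$ of $R$. The coefficient $p_j$ is the $j$th forward difference of $P$ at zero. Since $|P-1/2|\le1$ on $\{0,\dots,k\}$, we have $|p_j|\le2^j$ for $j\ge1$.

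Apply Lemma 2 with $\omega(\zeta)=1+\zeta$ and $2r=\delta/(k\sqrt\lambda)$. On this disc,
$$|t_u|\le e^{\delta/\sqrt\lambda}-1\le1/(4\sqrt\lambda).$$
So the values are admissible, $\bar Q\le1/16$, and $v\le2/\sqrt m$. The event $X>1/2$ has probability at most $8/\sqrt m$. On its complement, the errors in the $\hat B_j$ contribute an expected normalized error of at most
$$\frac1\lambda\cdot\frac9{\sqrt m}\sum_{j=1}^d(2/r)^j\le18\,(4k/\delta)^d\sqrt{\lambda^{d-2}/m}.$$
Adding the three contributions proves the first claim.

For the second, follow Linial and Nisan and take
$$P(w)=1-T_d\Big(\frac{k+1-2w}{k-1}\Big)\Big/T_d\Big(\frac{k+1}{k-1}\Big),$$
where $T_d$ is the Chebyshev polynomial. Then $P(0)=0$. The numerator is bounded by one for $1\le w\le k$. The denominator is at least $\frac12\big(\frac{\sqrt k+1}{\sqrt k-1}\big)^d\ge\frac12e^{2d/\sqrt k}$. □

**Proof of Proposition 2.** Fix $\eta$ and $C$, and use Algorithm 2. All bounds below are uniform over campaigns. The hypotheses give
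$$m\ge e^{(1-o(1))\Lambda},\qquad m\lambda^2\ge e^\Lambda.\tag{8}$$
The map $\omega$ preserves the unit disc, with $\omega(0)=a$ and $\omega(-a)=0$. For $|\zeta|\le2r$,
$$|1-\omega(\zeta)|=(1-a)\frac{|1-\zeta|}{|1+a\zeta|}=O(1/\Lambda).$$
These values $z=\omega(\zeta)$ are therefore admissible for large $n$, and $k|z-1|^2=o(\Lambda)$.

Note that $R\ge mH(a)$. If $H(a)\ge(1-3\eta)\Lambda$, the midpoint in Step 3 thus has normalized error at most
$$\tfrac12(1-\Lambda/\lambda)_++3\eta.\tag{9}$$

*Case 1: $H(a)>(1-\eta)\Lambda$.* The positive variable $\hat G(a)$ has mean $G(a)\le e^{-H(a)}$. By Markov's inequality, Step 3 returns the midpoint except with probability at most $e^{-\eta\Lambda}$. Then (9) applies.

*Case 2: $H(a)\le(1-\eta)\Lambda$.* Schwarz's lemma gives $|\omega(\zeta)^w-a^w|\le4r$ for $|\zeta|\le2r$. Hence $|t_u|^2\le1-a^{w_u}+12r$, and
$$\bar Q\le H(a)+12r\lambda\le(1-\eta/2)\Lambda.$$
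By (4) and (8), both $v$ and $v/\lambda$ are at most $e^{-(\eta/4-o(1))\Lambda}$. In Lemma 2, the event $X>1/2$ therefore has probability $o(1)$. We work on its complement.

There $|\hat c_0-H(a)|\le2$ for large $n$. So if Step 3 returns the midpoint, (9) applies again.

Otherwise Step 4 is used. We have $\bar Q\le4\lambda$ and $r^{-2D}\le e^{\eta\Lambda/5}$. Replacing each $\hat c_j$ by $c_j$ therefore changes the normalized estimate by an expected amount at most
$$(4v/\lambda+4/m)\,r^{-2D}=o(1).$$

It remains to bound the error with exact coefficients. The function $f=\lambda^{-1}H\circ\omega$ is bounded by $2$ on the unit disc, and $f(-a)=R/n$. The normalized estimate is $f_D(-a)$, where $f_D$ is twice the Fejér mean of $f$ of order $2D$ minus the Fejér mean of order $D$. Fejér means do not increase the supremum norm, so $|f-f_D|\le8$. The Taylor coefficients of $f-f_D$ vanish through degree $D$. Schwarz's lemma gives
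$$|f(-a)-f_D(-a)|\le8a^D=8\eta.$$

Altogether, $\mathrm{Err}\le\frac12(1-\Lambda/\lambda)_++8\eta+o(1)$. Let $\eta\downarrow0$. □

**Proof of Proposition 3.** We may assume $n\ge8$ and $s\tau\le1$. By duality, there are two laws of $w$ on $\{0,\dots,k\}$ with equal first $d$ moments whose masses at zero differ by $2A_d(k)$. Choosing a uniform pattern of size $w$ gives laws $\mu_0,\mu_1$. Since
$$\mu_a(x\supseteq J)=\mathrm E_a\binom w{|J|}\Big/\binom k{|J|},$$
we have $\Delta_J=0$ for $|J|\le d$. Replace $\mu_1$ by $(1-s)\mu_0+s\mu_1$, so that also $|\Delta_J|\le s$.

Campaign $a$ has $\mathrm{Poisson}((1-\beta)n')$ users with pattern law $\mu_a$. It also has $\mathrm{Poisson}(\beta n')$ users who each visit one uniformly chosen publisher. The latter add independent $\mathrm{Poisson}(\theta)$ counts to all entries, where $\theta=\beta n'/(mk)$. Thus $k/\theta\le2k^2/(\beta\lambda)\le1$, and
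$$\sum_J\Delta_J^2\,\theta^{-|J|}\le s^2\sum_{j>d}\frac{(k/\theta)^j}{j!}\le s^2(k/\theta)^{d+1}.$$
Lemma 3 bounds the distance between the laws of the raw vectors by $s\tau$. Adding noise cannot increase it. The expected reaches differ by $2(1-\beta)n'sA_d(k)$, so (5) completes the proof. □

**Proof of Proposition 4.** Take two activity laws attaining $g(k,d,1)$, with pattern laws $\mu_0,\mu_1$. Campaign $a$ has $n_0=\lceil(1+\gamma)mL\rceil$ cover users with law $\nu$, and $n-n_0$ other users with law $\mu_a$. All patterns are independent. The expected reaches differ by $(n-n_0)\,g(k,d,1)$.

Choose $x\in(0,1)$ with $(1-x)(1+\gamma)=1+\gamma/2$. Choose $\alpha\in(0,1]$ with $\alpha\ln(1/x)\le\gamma/4$, and put $N=\lfloor\alpha L\rfloor$. The number $Z$ of cover users in a given bucket is $\mathrm{Bin}(n_0,1/m)$, so
$$\Pr(Z<N)\le x^{-N}\,\mathrm Ex^Z\le x^{-N}e^{-(1-x)(1+\gamma)L}\le n^{-1-\gamma/4}.$$

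Change the laws of the non-cover users from $\mu_0$ to $\mu_1$, one user at a time. For one such change, condition on the hash. If that user's bucket contains at least $N$ cover users, select the first $N$. Condition also on all patterns other than theirs and the changing user's. By Lemma 6, the conditional laws of the raw vectors differ by at most $n^{-2}$.

Each change thus costs at most $n^{-1-\gamma/4}+n^{-2}$ in total variation. The total cost is $o(1)$, and (5) applies. □

**Proof of Proposition 5.** Use $\mathrm{Poisson}(n')$ users, and apply Lemma 3 with $q$ the Laplace noise law.

If $m\lambda^2=n^2/m$ is bounded, let $\mu_0$ be concentrated on the empty pattern. Let $\mu_1$ move mass $s$ to the pattern $\{1\}$. For a small enough constant $s>0$, the distance is at most $1/2$. The expected reaches differ by $sn'$, so (5) proves the first claim.

For the other claims, put $d=\lceil\Lambda\rceil$ and $b=\sqrt{d/(e^{3+\epsilon}k)}$. For large $n$ we have $b\le1$. Take activity laws attaining $g(k,d,b)$. Then $\Delta_J=0$ for $|J|\le d$, and $|\Delta_J|\le b^{|J|}$ for all $J$. Hence
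$$\sum_J\Delta_J^2\,\chi^{|J|}\le\sum_{j>d}\Big(\frac{e^{1+\epsilon}kb^2}{j}\Big)^j\le\sum_{j>d}e^{-2j}\le e^{-2\Lambda}.$$
Since $m\lambda^2=e^\Lambda\max(1,\lambda)=e^{(1+o(1))\Lambda}$, the distance tends to zero. So (5) gives $\mathrm{Err}\ge g(k,d,b)/2-o(1)$. Finally, $kb/d^2\to\sqrt{\kappa/e^{3+\epsilon}}$, and Lemma 4 applies. □

**Proof of Theorem 1.** For each necessity claim, it suffices to bound the error below along a subsequence. We may also decrease $k$.

(a) Suppose $m\gg n^{(k-2)/(k-1)}$. Together with $m\le n^{1-c}$, this forces $k$ to be bounded. It also gives $m\to\infty$ and $\lambda^{k-2}/m\to0$. Apply Proposition 1 with $d=k$.

Otherwise, $m=O(n^{(k-2)/(k-1)})$ along a subsequence. This remains true when $k$ is replaced by $\min(k,\lceil1/c\rceil+1)$, so we may assume that $k$ is constant. In Proposition 3, take $d=k-1$ and $\beta=1/2$. Then $\tau^2=O(m/\lambda^{k-2})$ is bounded. Choose a constant $s$ with $s\tau\le1/2$, and use $A_{k-1}(k)>0$.

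(b) Put $d_*=L/\ln\lambda$, which tends to infinity. Suppose $k\ll d_*^2$, and take $d=\lfloor d_*/7\rfloor$ in Proposition 1. Then $A_d(k)\to0$. For large $n$, we have $k\le L^2\le\lambda^2$ and $4/\delta\le\sqrt\lambda$. The other term in the bound is thus at most
$$26\lambda^{3d}/\sqrt m\le n^{3/7-1/2+o(1)}\to0.$$

Conversely, suppose $k\ge cd_*^2$ along a subsequence, for a constant $c>0$. After passing to a further subsequence, one of two cases holds.

- If $\lambda\ge L^8$, decrease $k$ to $\lceil cd_*^2\rceil$. Take $d=\lceil5d_*\rceil$, $\beta=1/2$ and $s=1$ in Proposition 3. For large $n$, we have $4k^2\le L^4\le\sqrt\lambda$, so $\tau^2\le n^2\lambda^{-d/2}\le n^{-1/2}$. By Lemma 4 with $b=1$, $A_d(k)$ is bounded away from zero.
- If $\lambda<L^8$, decrease $k$ to $\lceil(c/64)(L/\ln L)^2\rceil$. By hypothesis, there is $\gamma>0$ with $\lambda\ge(1+2\gamma)L$ for large $n$. Proposition 4 and Lemma 4 bound the error away from zero.

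The lower bounds used in (a) and (b) all hold for raw VoCs.

(c) If $m\ll n^2$ fails, apply the first claim of Proposition 5 along a subsequence. If it holds, then $\Lambda\to\infty$ and $\lambda\le(1+o(1))\Lambda$. When $k\ll\Lambda^3$, Proposition 2 gives $\mathrm{Err}\to0$. Otherwise $k/\Lambda^3$ has a subsequential limit in $(0,\infty]$, and Proposition 5 applies. □

**Proof of Theorem 2.** Here $\Lambda=L$ for large $n$, and $L/\lambda\to\rho$. The first case follows from Theorem 1(b) if $\rho<1$, and from Theorem 1(c) if $\rho\ge1$. The third case is contained in Proposition 5.

In the second case, Proposition 2 gives the upper bound. For the lower bound, assume $\rho<1$ and decrease $k$ so that $(L/\ln L)^2\ll k\ll L^2$. Proposition 4 and Lemma 4 give
$$\liminf\mathrm{Err}\ge\tfrac12\big(1-(1+\gamma)\rho\big)$$
for every sufficiently small $\gamma>0$. Let $\gamma\downarrow0$. □

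**Proof of Theorem 3.** The lower restriction on $m$ says that $\lambda^{d-2}/m\to0$. Proposition 1 then gives $\limsup\mathrm{Err}\le A_d(k)$.

The upper restriction says that $m/\lambda^{d-1}\to0$, which also forces $\lambda\to\infty$. For fixed $\beta$, Proposition 3 therefore applies with $s=1$ and $\tau\to0$. It gives $\liminf\mathrm{Err}\ge(1-\beta)A_d(k)$. Let $\beta\downarrow0$. □

**Proof of Proposition 6.** The retained reach $R'$ is $\mathrm{Bin}(R,m/n)$, so its mean and variance are at most $m$. Apply Theorem 1(c) with population bound $2m$ and length $m$. It gives an estimator $\hat R'\in[0,2m]$ with expected error $o(m)$, uniformly over retained sets with $R'\le2m$.

When $R'>2m$, the error is at most $R'\le2|R'-\mathrm ER'|$. Hence
$$\mathrm E|\hat R'-Rm/n|\le o(m)+3\sqrt m=o(m).$$
The estimator $(n/m)\hat R'$ has the required accuracy. □
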